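# RowNorm without Jung's Theorem: A Direct Proof through Pairwise Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Limiting how far an update moves the softmax output of an LM head, in Hilbert distance, amounts to limiting the diameter of the update rows. Somasundaram et al. (2026b) show that RowNorm achieves at least $\sqrt{(k+1)/(2k)}$ of the best first-order decrease under this constraint, where $k$ is the rank of the gradient, and that this constant is optimal. Their proof rests on Jung's theorem on enclosing balls. We prove the same result by averaging the diameter constraints with explicit weights read off from the gradient. The argument expands one square and uses only the Cauchy–Schwarz inequality. It needs no smallest enclosing ball, no optimality condition, and neither Helly's nor Carathéodory's theorem. The same calculation also gives a stronger guarantee in terms of the spectrum of the gradient directions.

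## 1 Introduction

An optimizer often replaces an expensive steepest descent step with a cheap one. It then matters how much of the available decrease the cheap step gives up. For the LM head, Somasundaram et al. (2026a,b) measure an update by its effect on the predicted distribution, which produces one constraint for every pair of tokens. RowNorm (Pethick et al., 2025) meets all these constraints by normalizing each gradient row separately.

The central quantitative result of Somasundaram et al. (2026b), which we take as their main theorem, determines the worst-case cost of this substitution at every gradient rank. They derive it from the theorem of Jung (1901): a subset of $\mathbb R^k$ with diameter $\rho$ lies in a ball of radius $\rho\sqrt{k/(2k+2)}$. That citation supplies both the constant and the difficulty. The standard proof of Jung's theorem finds a smallest enclosing ball, characterizes its center, and reduces to $k+1$ contact points before any estimate is made.

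We work with the gradient instead. This paper makes three contributions:

- We attach an explicit nonnegative weight to each pair of tokens and evaluate the weighted mean squared distance between update rows.
- We read the sharp RowNorm guarantee from this identity, with no result from convex geometry.
- We show that the identity allows the rank to be replaced by a finer spectral quantity.

Section 2 sets up the two optimization problems, and Section 3 states and proves the guarantee. Sections 4 and 5 compare the argument with earlier ones. Appendix A contains the extremal example and two further consequences.

## 2 Preliminaries on steepest descent

This section recalls the setting of Somasundaram et al. (2026b), together with their short derivations. All vector norms are Euclidean.

**The probability constraint is a diameter constraint.** A head $W\in\mathbb R^{V\times d}$ sends a hidden state $h$ to $p_W(h)=\operatorname{softmax}(Wh)$. The Hilbert distance between positive distributions is $\mathcal H(p,q)=\max_{i,j}|\log(q_i/q_j)-\log(p_i/p_j)|$. An update $\Delta W$ with rows $\Delta w_i^\top$ shifts the log odds of tokens $i$ and $j$ by $\langle\Delta w_i-\Delta w_j,h\rangle$. Maximizing over $h$ and over pairs gives

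$$
\sup_{\|h\|\le R}\mathcal H\bigl(p_W(h),p_{W+\Delta W}(h)\bigr)=R\,D(\Delta W),
\qquad
D(\Delta W)=\max_{i,j}\|\Delta w_i-\Delta w_j\|.
$$

A Hilbert distance budget $\varepsilon>0$ is therefore the constraint $D(\Delta W)\le\rho$, with $\rho=\varepsilon/R$.

**Common translations have no effect.** The cross-entropy gradient $G\in\mathbb R^{V\times d}$ is an average of matrices $(p-e_c)h^\top$, where $e_c$ is a one-hot target. Its rows $g_i^\top$ thus satisfy

$$
\sum_i g_i=0. \tag{1}
$$

From now on, $G$ is any nonzero matrix with this property. Translating all update rows by one vector changes neither $\langle G,\Delta W\rangle_F$ nor $D(\Delta W)$. The best first-order decrease is

$$
\Delta_\star=\sup\bigl\{-\langle G,\Delta W\rangle_F:\ D(\Delta W)\le\rho\bigr\}.
$$

**RowNorm solves the common-ball problem.** Let $\Delta_{\rm ball}$ be the best decrease among updates whose rows all lie within $\rho/2$ of some point $\zeta$. For such an update, Equation 1 gives

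$$
-\langle G,\Delta W\rangle_F=\sum_i\langle g_i,\zeta-\Delta w_i\rangle\le\frac\rho2\sum_i\|g_i\|.
$$

RowNorm takes $\Delta w_i=-\frac\rho2\,g_i/\|g_i\|$, or $\Delta w_i=0$ when $g_i=0$. It attains this bound with $\zeta=0$. Since a ball of radius $\rho/2$ has diameter $\rho$,

$$
0<\Delta_{\rm ball}=\frac\rho2\sum_i\|g_i\|\le\Delta_\star. \tag{2}
$$

What remains is an upper bound on $\Delta_\star$, which leads to the following question:

> *Can the pairwise constraints be combined directly into a sharp bound on the decrease?*

## 3 The RowNorm guarantee

The result of Somasundaram et al. (2026b) reads as follows. *For every $\rho>0$ and every $G\in\mathbb R^{V\times d}$ of rank $k\ge1$ whose rows sum to zero,*

$$
0\le\frac{\Delta_\star-\Delta_{\rm ball}}{\Delta_\star}\le1-\sqrt{\frac{k+1}{2k}}. \tag{3}
$$

*For each $1\le k\le\min(d,V-1)$, some such $G$ attains the upper bound.*

We prove Equation 3 here and check the extremal example in Appendix A.1.

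**The gradient supplies weights on token pairs.** Put $a_i=\|g_i\|$. Equation 3 is invariant under positive rescaling of $G$, so assume $\sum_i a_i=1$. Define

$$
\omega_{ij}=a_ia_j-\langle g_i,g_j\rangle.
$$

Cauchy–Schwarz gives $\omega_{ij}\ge0$, and Equation 1 gives $\sum_j\omega_{ij}=a_i$. The weights therefore form a symmetric probability distribution on ordered pairs.

**Averaging the constraints produces two terms.** Take any update with $D(\Delta W)\le\rho$. Write $X=-\Delta W$, with rows $x_i^\top$, and let $t=\langle G,X\rangle_F$ be its decrease. Translate the rows so that $\sum_i a_ix_i=0$. Then

$$
\begin{aligned}
\frac{\rho^2}{2}
&\ge\frac12\sum_{i,j}\omega_{ij}\|x_i-x_j\|^2\\
&=\sum_i a_i\|x_i\|^2-\Bigl\|\sum_i a_ix_i\Bigr\|^2+\sum_{i,j}\langle g_i,g_j\rangle\langle x_i,x_j\rangle\\
&=\sum_i a_i\|x_i\|^2+\|G^\top X\|_F^2,
\end{aligned}
\tag{4}
$$

where the last line uses $G^\top X=\sum_i g_ix_i^\top$.

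**Each term controls the decrease.** Let $\Pi$ be the orthogonal projector onto the span of the $g_i$, so that $\Pi G^\top=G^\top$ and $\|\Pi\|_F^2=k$. By Cauchy–Schwarz,

$$
t^2\le\Bigl(\sum_i a_i\|x_i\|\Bigr)^2\le\sum_i a_i\|x_i\|^2,
\qquad
t^2=\langle\Pi,G^\top X\rangle_F^2\le k\,\|G^\top X\|_F^2.
$$

Equation 4 now gives $\rho^2/2\ge t^2+t^2/k$. The update was arbitrary and $\Delta_{\rm ball}=\rho/2$, so

$$
\Delta_\star\le\sqrt{\frac{2k}{k+1}}\;\Delta_{\rm ball}. \tag{5}
$$

Together with Equation 2, this proves Equation 3. $\square$

## 4 Discussion

*Where did the work in Jung's theorem go?* Written out with the standard contact-point proof of that theorem, the earlier argument has six steps:

1. Project the update onto the row space of $G$, checking the objective and the diameter.
2. Obtain a smallest enclosing ball by compactness.
3. Show, by separation and perturbation, that its center is a convex combination of contact points.
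4. Reduce to at most $k+1$ contact points by Carathéodory's theorem.
5. Average their squared distances and apply Cauchy–Schwarz to bound the radius.
6. Convert the radius bound into a bound on the decrease.

Section 3 is a calculation comparable to the last two steps, and it makes the first four unnecessary.

**The Gram matrix replaces the reduction to $k+1$ points.** The classical calculation uses product weights $\lambda_i\lambda_j$. It gains the factor $k/(k+1)$ from the diagonal, where distances vanish and the total weight is at least $1/(k+1)$. That last estimate is the reason the number of points must be reduced. Applied to all $V$ rows, the product weights $a_ia_j$ give only the first term of Equation 4, and with it the fraction $1/\sqrt2$. Subtracting $\langle g_i,g_j\rangle$ empties the diagonal while preserving nonnegativity and the row sums. This works for any number of rows and produces the second term.

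**The spectrum gives a finer guarantee.** Consider the weighted second moment of the gradient directions,

$$
C=\frac{1}{\sum_i\|g_i\|}\sum_{i:\,g_i\ne0}\frac{g_ig_i^\top}{\|g_i\|}.
$$

It has $k$ positive eigenvalues $c_1,\dots,c_k$, which sum to one. Appendix A.2 deduces from Equation 4 that

$$
\Delta_\star\le\sqrt{2\theta}\;\Delta_{\rm ball},
\qquad
\theta=\sum_{\ell=1}^k\frac{c_\ell}{1+c_\ell}\le\frac{k}{k+1}. \tag{6}
$$

This is strictly stronger than Equation 5 unless all $c_\ell$ equal $1/k$. For example, if one eigenvalue is at least $1-\delta$, then $\theta\le\frac12+\delta$. RowNorm then achieves at least $1/\sqrt{1+2\delta}$ of the optimum, whatever the rank.

**Limitations.** These bounds concern the first-order decrease of a single step and do not predict training speed. We do not claim that Equation 6 is attained for every spectrum. The treatment of attention by Somasundaram et al. (2026b) is a separate direct computation, which we do not revisit.

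## 5 Related work

**Row normalization for the LM head.** Pethick et al. (2025) obtain RowNorm as a linear minimization oracle, and Lau and Su (2026) derive its centered form from the symmetries of the head. The diameter formulation, Equation 3, and the simplex example are due to Somasundaram et al. (2026a,b). Both of those papers prove the bound through Jung's theorem.

**Proofs of Jung's theorem.** Classical treatments include Blumenthal and Wahlin (1941), John (1948), and Danzer, Grünbaum, and Klee (1963). Arman et al. (2026, Section 2) give a recent account of the contact-point proof outlined in Section 4. Lim and McCann (2020) derive Jung's theorem from a sharp bound on variance in terms of diameter. That bound would also imply Equation 5, but their proof of it uses minimax duality and an induction on dimension.

**Moment identities.** Averaging squared distances is the final step of the classical proof, and we borrow that idea. Summing low-degree polynomials in the inner products of unit vectors is standard for spherical codes and designs (Delsarte, Goethals, and Seidel, 1977), and is related to John's (1948) moment conditions on contact points. The comparison of trace, rank, and Frobenius norm is the one behind the bound of Welch (1974).

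The closest calculation we know is in Davies, Lim, and McCann (2021, Section 2). To classify minimizers of an interaction energy, they expand the mean fourth power of the distance using the second moment matrix. One could reach Equation 5 from their expansion by projecting onto the row space, deriving a variance bound, and passing from variance to decrease. Equation 4 instead takes its weights from the gradient and its distances from the update. It is only quadratic in the update, and the objective and the rank both enter through $G^\top X$. To our knowledge, this mixed identity has not previously been used to prove the guarantee.

## 6 Conclusion

The sharp RowNorm guarantee follows from averaging the diameter constraints with the weights $\|g_i\|\|g_j\|-\langle g_i,g_j\rangle$. The average splits into two terms. One gives the universal fraction $1/\sqrt2$, and the other gives the exact correction for rank. Estimating the same terms one eigendirection at a time yields a guarantee adapted to the gradient at hand.

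## A Proofs and further consequences

Appendix A.1 completes the result stated in Section 3. The other two subsections are not needed for it.

### A.1 Sharpness at every rank

We use the regular simplex, as Somasundaram et al. do. Fix $1\le k\le\min(d,V-1)$. The $k+1$ vectors $e_i-\mathbf 1/(k+1)\in\mathbb R^{k+1}$ sum to zero and span a space of dimension $k$. Their norms are $\sqrt{k/(k+1)}$ and their mutual distances are $\sqrt2$. Map their span into $\mathbb R^d$ by a linear isometry, take the images as the first $k+1$ rows of $G$, and set any other rows to zero.

Then $G$ has rank $k$, $D(G)=\sqrt2$, and $\|G\|_F^2=k$. The update $-\rho G/\sqrt2$ is feasible, and Equation 2 gives $\Delta_{\rm ball}=\frac\rho2\sqrt{k(k+1)}$. Hence

$$
\Delta_\star\ge\frac{\rho k}{\sqrt2}=\sqrt{\frac{2k}{k+1}}\;\Delta_{\rm ball}.
$$

Equality therefore holds in Equation 5 and in the upper bound of Equation 3. $\square$

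### A.2 The spectral guarantee

This subsection proves Equation 6, with the notation and normalizations of Section 3. Let $v_1,\dots,v_k$ be orthonormal eigenvectors of $C$ for $c_1,\dots,c_k$. They span the row space of $G$, so $t=\sum_\ell t_\ell$, where

$$
t_\ell=\sum_i\langle g_i,v_\ell\rangle\langle x_i,v_\ell\rangle=\langle v_\ell v_\ell^\top,G^\top X\rangle_F.
$$

Since $c_\ell=\sum_{i:\,a_i>0}\langle g_i,v_\ell\rangle^2/a_i$, Cauchy–Schwarz gives $t_\ell^2\le c_\ell\sum_i a_i\langle x_i,v_\ell\rangle^2$. Both families $(v_\ell)$ and $(v_\ell v_\ell^\top)$ are orthonormal, so

$$
\sum_\ell\frac{t_\ell^2}{c_\ell}\le\sum_i a_i\|x_i\|^2,
\qquad
\sum_\ell t_\ell^2\le\|G^\top X\|_F^2.
$$

One more use of Cauchy–Schwarz, followed by Equation 4, yields

$$
t^2\le\Bigl(\sum_\ell\frac{c_\ell}{1+c_\ell}\Bigr)\sum_\ell\Bigl(\frac1{c_\ell}+1\Bigr)t_\ell^2\le\frac{\theta\rho^2}{2}=2\theta\,\Delta_{\rm ball}^2.
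$$

Finally, $c\mapsto c/(1+c)$ is strictly concave and $\sum_\ell c_\ell=1$. Thus $\theta\le k/(k+1)$, with equality exactly when every $c_\ell=1/k$. $\square$

### A.3 Recovering Jung's theorem

The guarantee in turn implies Jung's theorem for finite sets. We locate the center by maximizing variance, following Lim and McCann (2020).

Let $x_1,\dots,x_V\in\mathbb R^d$ have diameter $\rho>0$. Choose a probability vector $\lambda$ on these points with the largest variance $\sigma^2>0$, and translate its mean to the origin. For $0<s<1$, the weights $(1-s)\lambda+se_j$ have variance

$$
(1-s)\sigma^2+s(1-s)\|x_j\|^2\le\sigma^2.
$$

Hence $(1-s)\|x_j\|^2\le\sigma^2$, and letting $s\to0$ shows that every point lies within $\sigma$ of the origin.

Now take $g_i=\lambda_ix_i$ and $\Delta w_i=-x_i$. The gradient rows sum to zero, and the update is feasible with decrease $\sigma^2$. Equations 2 and 5, with $1\le k\le d$, give

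$$
\sigma^2\le\sqrt{\frac{2d}{d+1}}\cdot\frac\rho2\sum_i\lambda_i\|x_i\|\le\rho\,\sigma\sqrt{\frac{d}{2(d+1)}}.
$$

Dividing by $\sigma$ gives Jung's bound on the radius. $\square$
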